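# Optimal Sample Sets for the Simplex Gradient Beyond Powers of Two: Exact Solutions and a Sharp Parity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a simplex gradient computed from noisy values depends on where the function is evaluated. Lengyel, Parpas, Kantas and Jennings found the sample set minimizing a second-order model of the mean squared error when the dimension $d$ is a power of two. They did so by showing that a convex lower bound is attained. This paper treats all dimensions. For every even $d$ we construct an exact minimizer. For odd $d$ we do the same unless one weighted Hessian eigenvalue is an extreme outlier, and we show that such outliers can make the bound unattainable. The worst-case ratio of the true minimum to the bound in odd dimension is $1+d^{-2}+O(d^{-3})$, and our construction achieves this guarantee for every Hessian.

## 1. Introduction

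Sensitivity analysis and derivative-free optimization both require gradients of functions that can only be observed through expensive, noisy evaluations. The simplex gradient provides an estimate from $d+1$ evaluations in dimension $d$. Spreading the evaluation points reduces the effect of noise but increases the error caused by curvature, so their placement is itself an optimization problem.

Lengyel, Parpas, Kantas and Jennings [1] formulated this problem and solved it when $d$ is a power of two. Their solution, the curvature aligned simplex gradient (CASG), is built from a Hadamard matrix. Their argument applies whenever such a matrix exists, which for $d>2$ requires $4\mid d$. Even a proof of the Hadamard conjecture would therefore leave three quarters of all dimensions untreated. We show that the only obstruction is the parity of $d$, and we determine its worst-case cost asymptotically.

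### 1.1. Related Works

For general $d$, the extended method eCASG of [1] splits the space into blocks whose dimensions are powers of two. It is optimal among sample sets that respect the splitting, but it can miss the true minimum by an arbitrarily large factor (Section 4.2). We know of no earlier solution of the unrestricted problem beyond Hadamard orders.

Other work on sample placement uses different criteria. Lam, Li and Zhang [2] study the minimax risk of finite differences. Hong, Lee and Yu [3] obtain Hessian-dependent rates, up to constants, as the number of evaluations grows. Farzin et al. [4] take central differences along spherical designs. Closest in method are Kleywegt et al. [5], who solve spectral design problems by an eigenvalue relaxation followed by the Schur–Horn theorem. Their objective depends only on the spectrum of an information matrix. Here a diagonal and an eigenvector must be prescribed together.

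Special cases of this linear algebra problem are known. For spectra consisting of zeros and ones, it is the existence problem for spherical 2-designs, solved by Mimura [6]. The same case governs the outer radii of the regular simplex, studied by Brandenberg [7]. A parity obstruction is present there, and the factor $d^2/(d^2-1)$ below already occurs in the classical formula for the width of a regular simplex (see [7]). Damm and Faßbender [8] make the diagonals of two arbitrary real matrices simultaneously constant except for two entries. We need arbitrary spectra and can allow no exceptional entries.

### 1.2. Contributions

Theorem 4 contains the following results.

- We construct an optimal sample set for every Hessian in every even dimension.
- In odd dimension we construct an optimal sample set under an explicit spectral condition. When the step-size bound is inactive, this condition is necessary, up to a factor of two, for the convex bound to be attained.
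- For all remaining instances we construct a sample set within a factor $1+d^{-2}+O(d^{-3})$ of the bound, and hence of the optimum. Relative to the bound, both the order $d^{-2}$ and its coefficient are best possible.

The objective and its convex lower bound are due to [1]. We reprove the bound because we need its equality case.

### 1.3. Outline

Sections 2 and 3 introduce the objective and the lower bound. Section 4 presents the main theorem, the algorithm and examples, and reduces the theorem to four propositions. Section 5 handles the exceptional instances in odd dimension. The remaining proofs are in Appendix A.

### 1.4. Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector is $\mathbf 1$, and $e=\mathbf 1/\sqrt d$. A vector is *constant* if it is a multiple of $\mathbf 1$. The entrywise product is $v\circ w$, and $v^2=v\circ v$. The columns of a matrix $V$ are denoted by $v_i$.

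## 2. Problem Statement and Set-Up

A function $f$ is observed with independent, centered noise of variance $\sigma^2>0$. It is evaluated at $x_0$ and at $x_0+s_j$, where $s_1,\dots,s_d$ are the columns of an invertible matrix $S$. The simplex gradient is $S^{-T}$ applied to the vector of observed differences.

Given a symmetric matrix $H$ and a step-size bound $h>0$, put $q(S)=(s_j^THs_j)_{j=1}^d$. The objective of [1] is

$$
l(S)=\tfrac14\|S^{-T}q(S)\|_2^2+\sigma^2\|S^{-1}\|_F^2+\sigma^2\|S^{-T}\mathbf 1\|_2^2
$$

for invertible $S$ with $\|S\|_2\le h$, and $l(S)=\infty$ otherwise. The Frobenius norm is the one in the error decomposition and proofs of [1]. If $f$ is quadratic with Hessian $H$, this expression is exactly the mean squared error. The sublevel sets of $l$ are compact, so $l^*=\min_S l(S)$ exists.

The objective is unchanged by $H\mapsto -H$, and by $(H,S)\mapsto(Q^THQ,Q^TS)$ for orthogonal $Q$. The case $d=1$ is covered by [1]. We may therefore assume the following throughout.

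**Assumption 1.** We have $d\ge2$ and $H=D=\operatorname{diag}(D_1,\dots,D_d)$, where $D_1\le\dots\le D_d$ and $\operatorname{tr}D\ge0$.

## 3. Convex Lower Bound for the Optimal Sample Set

For $\lambda\in(0,h^2]^d$, representing the squared singular values of $S$, define

$$
a(\lambda)=\sum_{i=1}^d D_i\lambda_i,\qquad
\Phi(\lambda)=\frac{a(\lambda)^2}{4d\lambda_1}+\frac{d\sigma^2}{\lambda_1}+\sum_{i=1}^d\frac{\sigma^2}{\lambda_i}.
$$

The function $\Phi$ is strictly convex and tends to infinity when a coordinate tends to zero. It thus has a unique minimizer $\lambda^*$. Set

$$
L=\Phi(\lambda^*),\qquad \nu=\frac{a(\lambda^*)}{2d\lambda_1^*},\qquad \mu_i=D_i\lambda_i^*,\qquad \mu=(\mu_2,\dots,\mu_d).
$$

The list $\mu$ omits $\mu_1$. In this notation, the main theorem of [1] constructs $S$ with $l(S)=l^*=L$ when $d$ is a power of two.

**Proposition 1.**

(a) We have $\nu\ge0$ and $\lambda_1^*\ge\dots\ge\lambda_d^*$. For $i\ge2$,

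$$
\lambda_i^*=\begin{cases}h^2&\text{if }\nu D_i\le0,\\ \min\{h^2,\sigma/\sqrt{\nu D_i}\}&\text{otherwise.}\end{cases}
$$

In particular, for $i\ge2$ we have $\mu_i=\varphi(D_i)$ with $\varphi$ strictly increasing and concave, and $\sigma^2/\lambda_i^*=\nu\mu_i$ whenever $\lambda_i^*<h^2$.

(b) We have $l^*\ge L$.

(c) If $l^*=L$ and $\lambda_2^*<h^2$, then $\sum_{i\ge2}\mu_iv_i^2$ is constant for some orthonormal basis $v_2,\dots,v_d$ of $\mathbf 1^\perp$.

The proof is in Appendix A.1. All our constructions are evaluated with the next lemma.

**Lemma 2.** Let $\lambda\in(0,h^2]^d$ and $\Sigma=\operatorname{diag}(\sqrt\lambda)$. For orthogonal $U,V$, put $S=U\Sigma V^T$ and $A=\Sigma U^TDU\Sigma$. Suppose that $v_k=e$ for some $k$ with $\lambda_k=\lambda_1$, and that $\sum_{i,j}A_{ij}\,v_i\circ v_j$ is constant. Then

$$
l(S)=\frac{(\operatorname{tr}A)^2}{4d\lambda_1}+\frac{d\sigma^2}{\lambda_1}+\sum_{i=1}^d\frac{\sigma^2}{\lambda_i}.
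$$

For $U=I$ this equals $\Phi(\lambda)$.

*Proof.* The constant vector in the hypothesis is the diagonal of $VAV^T=S^TDS$. Hence $q(S)=(\operatorname{tr}A/d)\mathbf 1$. Moreover, $\|S^{-T}\mathbf 1\|_2^2=d/\lambda_1$ and $\|S^{-1}\|_F^2=\sum_i1/\lambda_i$. ∎

## 4. Curvature Aligned Sample Sets in Every Dimension

**Definition 3.** A list $b=(b_i)$ of $d-1$ real numbers is *flat* if $\sum_i b_iv_i^2$ is constant for some orthonormal basis $(v_i)$ of $\mathbf 1^\perp\subset\mathbb R^d$. For $d=2m+1$, the list has a *spike* at the index $o$ if

$$
|b_o-\beta|>m\sum_{i\ne o}|b_i-\beta|\qquad\text{for some }\beta\in\mathbb R. \tag{4.1}
$$

The spike is *upper* if $b_o>\beta$ and *lower* if $b_o<\beta$.

**Theorem 4.** Let Assumption 1 hold.

(i) If $d$ is even, or if $d$ is odd and $\mu$ has no spike, then $l^*=L$. A global minimizer is

$$
S^*=\operatorname{diag}(\sqrt{\lambda^*})\,[e,v_2,\dots,v_d]^T,
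$$

where $v_2,\dots,v_d$ is the basis constructed for $\mu$ in Appendix A.2 or A.3.

(ii) If $d=2m+1$, $\lambda_2^*<h^2$, and $\mu$ satisfies (4.1) at some index with $2m$ in place of $m$, then $l^*>L$.

(iii) For every odd $d$ and all $H,\sigma,h$, one can construct $S$ with $l(S)\le(1+\varepsilon)L\le(1+\varepsilon)l^*$, where

$$
\varepsilon=\begin{cases}1/(d^2-1)&\text{if }D_2\ge0,\\ d^2/(d-2)^4&\text{if }D_2<0\text{ and }d\ge5,\\ 2/5&\text{if }D_2<0\text{ and }d=3.\end{cases}
$$

(iv) Let $\rho_d=\sup_{H,\sigma,h}l^*/L$. Then $\rho_d=1$ if and only if $d$ is even. For odd $d\ge5$,

$$
1+\frac1{d^2+d-1}\le\rho_d\le1+\frac{d^2}{(d-2)^4}.
$$

In particular, $\rho_d=1+d^{-2}+O(d^{-3})$ for odd $d$.

The first case of (iii) includes every convex function $f$.

### 4.1. Algorithm and Runtime

**Algorithm 1.** Input: $H,\sigma,h$.

1. Write $\pm H=QDQ^T$ with $D$ as in Assumption 1. Compute $\lambda^*$ and $\mu$.
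2. For even $d$, build the basis of Appendix A.2. For odd $d$, run the construction of Appendix A.3, which returns either a basis or a spike.
3. If a basis was found, return $QS^*$.
4. Otherwise return $QS$, with $S$ from Section 5.1 for an upper spike and from Section 5.2 for a lower spike.

Step 1 is the same as in CASG. The bases are assembled from Fourier vectors and plane rotations, including those in the Chan–Li construction [10] of a matrix with prescribed spectrum and diagonal. Apart from a bounded number of scalar root-finding problems, the cost is $O(d^3)$ arithmetic operations, as for CASG.

### 4.2. Intuition and Examples

The columns of $S^*$ lie on one hyperplane and on one level set of $s\mapsto s^THs$. A Hadamard matrix achieves this by making every $v_i^2$ constant. Only one weighted sum of these vectors has to be constant, which leaves much more freedom. For odd $d$, however, the list $(1,0,\dots,0)$ would require an odd number of signs to sum to zero. A list with a spike is, up to an affine change and reordering, a small perturbation of this one.

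*The bound can be unattainable.* Let $d$ be odd and $D=\operatorname{diag}(1,\dots,1,2)$. Since $\Phi(\lambda)\ge\lambda_1/(4d)$ and $L$ is nonincreasing in $h$, we have $\lambda_2^*<h^2$ for large $h$. Also $\mu_2=\dots=\mu_{d-1}<\mu_d$. Theorem 4(ii) gives $l^*>L$.

*Splitting into blocks can lose an unbounded factor.* Let $d$ not be a power of two, and let $D=\operatorname{diag}(0,1,\dots,1)$. The objective of eCASG is a sum over its blocks, and some block, of size $k$, has identity Hessian. The lower bound applied to that block gives a contribution of at least $\min_{t>0}\big(t/(4k)+k\sigma^2/t\big)=\sigma$. In contrast, as $h\to\infty$,

$$
L\le\Phi(h^2,h^{2/3},\dots,h^{2/3})=O(h^{-2/3}).
$$

Thus the error of Algorithm 1 tends to zero while that of eCASG does not.

### 4.3. Proof of Theorem 4

We use four propositions. The first two are proved in Appendix A and the last two in Section 5.

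**Proposition 5.** If $d$ is even, every list of $d-1$ real numbers is flat.

**Proposition 6.** Let $d=2m+1$. A list without a spike is flat. A list satisfying (4.1) with $2m$ in place of $m$ is not flat.

**Proposition 7.** For odd $d$ one can construct $S$ with $l(S)\le(1+\varepsilon)L$, where $\varepsilon$ is as in Theorem 4(iii).

**Proposition 8.** For odd $d\ge3$ we have $\rho_d\ge1+1/(d^2+d-1)$.

*Proof of Theorem 4.* Under the hypotheses of (i), $\mu$ is flat by Proposition 5 or 6. Lemma 2 gives $l(S^*)=L$, which is optimal by Proposition 1(b). Under the hypotheses of (ii), $\mu$ is not flat, so Proposition 1(b) and (c) give $l^*>L$. Part (iii) follows from Propositions 7 and 1(b). Part (iv) follows from (i), (iii) and Proposition 8. ∎

## 5. Spiked Spectra in Odd Dimension

Throughout this section $d=2m+1$. We first record the elementary properties of spikes.

**Lemma 9.** Let $m\ge2$, and let $b$ have a spike at $o$.

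(a) Inequality (4.1) holds with $\beta$ equal to the median of the other $2m-1$ entries.

(b) The entry $b_o$ is the strict maximum or minimum of $b$, and $|b_o-b_i|>|b_j-b_k|$ for all $i,j,k\ne o$.

(c) The sets of lists having a spike of a given type, upper or lower, at a given index are open and pairwise disjoint.

*Proof.* As $\beta$ moves away from the median, the right side of (4.1) grows at rate at least $m$ and the left side at rate at most one. This proves (a).

Put $R=\sum_{i\ne o}|b_i-\beta|$. Then $|b_o-\beta|>2R$, so $b_o$ is extreme and $|b_o-b_i|>R\ge|b_j-b_k|$. This proves (b).

Openness is clear. If there were spikes at two indices $o,o'$, then (b) would give $|b_o-b_k|>|b_{o'}-b_k|>|b_o-b_k|$ for any third index $k$. ∎

The next lemma, proved in Appendix A.3, shows that a failure of flatness can be repaired by one cross term of relative size about $1/d$.

**Lemma 10.** Let $b$ be a list of $2m$ real numbers. Either $b$ is flat, or there are an index $o$ and an entry $\beta=b_{o'}$, with $o'\ne o$, having the following properties. Put

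$$
\Gamma=|b_o-\beta|,\qquad R=\sum_{i\ne o}|b_i-\beta|,\qquad \varsigma=\operatorname{sign}(b_o-\beta).
$$

(a) We have $\Gamma>mR$. If $d=3$, then $R=0$ and $\varsigma=1$. If $d\ge5$, then at least two indices $i$ satisfy $\varsigma(b_i-\beta)\le0$.

(b) Let $\gamma>\frac32R$ and $g\ge0$ be continuous functions on an interval $[0,\theta_1]$, with

$$
\gamma(0)=\Gamma,\qquad g(0)=0,\qquad (d^2-1)g(\theta_1)^2\ge\gamma(\theta_1)^2.
$$

Then there are $\theta\in[0,\theta_1]$ and an orthonormal basis $(v_i)$ of $\mathbf 1^\perp$ for which

$$
\sum_{i\ne o}b_iv_i^2+\big(\beta+\varsigma\gamma(\theta)\big)v_o^2+2g(\theta)\,e\circ v_o
$$

is constant. Replacing $v_o$ by $-v_o$ gives the same statement with the opposite sign in the last term.

We now prove Proposition 7. If $\mu$ is flat, Lemma 2 gives the value $L$. Otherwise take $o,\beta,\Gamma,R,\varsigma$ from Lemma 10. Since $\mu$ is nondecreasing, either $\varsigma=1$ and $o=d$, or else $d\ge5$, $\varsigma=-1$ and $o=2$.

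### 5.1. Proof of Proposition 7 for an Upper Spike

We create the cross term by rotating in the coordinate plane $(1,d)$. At the same time we shrink the last singular value to keep $\operatorname{tr}A$ fixed.

Since $\mu_d>\beta$, we have $\Delta:=D_d-D_1>0$. As $\operatorname{tr}D\ge0$, it follows that $\mu_d>0$. Put $M=\min\{\Gamma,\mu_d\}$. Then

$$
\mu_d-D_1t\ge M\qquad(0<t\le\lambda_d^*). \tag{5.1}
$$

This is immediate if $D_1\le0$. If $D_1>0$, it follows from $\beta=D_{o'}\lambda_{o'}^*\ge D_1\lambda_d^*$. Taking $t=\lambda_d^*$ shows that $M\le\Delta\lambda_1^*$.

For $0\le y<M$, let $U$ be the rotation in the plane $(1,d)$ through the angle $\phi\in[0,\pi/2)$ with $\sin^2\phi=y/(\Delta\lambda_1^*)$. Replace $\lambda_d^*$ by

$$
\lambda_d'=\frac{\mu_d-y}{D_d-y/\lambda_1^*}.
$$

Because $\lambda_d^*\le\lambda_1^*$, the denominator is at least $(\mu_d-y)/\lambda_d^*>0$. Hence

$$
(1-y/\mu_d)\lambda_d^*\le\lambda_d'\le\lambda_d^*. \tag{5.2}
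$$

The matrix $A$ of Lemma 2 agrees with $\operatorname{diag}(\mu_1,\dots,\mu_d)$ except that

$$
A_{11}=\mu_1+y,\qquad A_{dd}=\mu_d-y,\qquad A_{1d}^2=y(\mu_d-y-D_1\lambda_d')\ge y(M-y),
$$

where the inequality uses (5.1). In particular, $\operatorname{tr}A=a(\lambda^*)$.

We apply Lemma 10(b) with $\gamma(y)=\Gamma-y$ and $g(y)=|A_{1d}|$ on $[0,\eta M]$. Its endpoint condition holds if

$$
(d^2-1)\eta(1-\eta)\ge(\Gamma/M-\eta)^2. \tag{5.3}
$$

If $\beta\ge0$, which is always so when $D_2\ge0$, then $M=\Gamma$ and $\eta=d^{-2}$ satisfies (5.3).

If $\beta<0$, then $M=\mu_d=\Gamma-|\beta|$ and $\mu_1=h^2D_1\le\beta$. Therefore

$$
0\le a(\lambda^*)\le d\beta+\Gamma+R.
$$

For $d=3$ this gives $\Gamma/M\le3/2$, and $\eta=2/7$ satisfies (5.3). For $d\ge5$, put $u=d-2$. Then

$$
|\beta|\le\frac{d+1}{d(d-1)}\Gamma\le\frac\Gamma u,\qquad\text{so}\qquad \frac\Gamma M\le\frac u{u-1}.
$$

Now $\eta=u^{-2}$ satisfies (5.3), because for $u\ge3$

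$$
(u+3)(u+1)^2(u-1)^3\ge(u^2+3)(u^2-1)^2\ge u^6.
$$

The requirement $\gamma>\frac32R$ also holds. For $d=3$ we have $R=0$, and for $d\ge5$ we have $\gamma\ge\frac89\Gamma$ and $R<\Gamma/2$.

Lemma 10 thus provides $y\le\eta M$ and $V=[e,v_2,\dots,v_d]$ to which Lemma 2 applies. Only the term $\sigma^2/\lambda_d$ has changed, so (5.2) gives $l(S)\le L/(1-\eta)$. The three choices of $\eta$ give the factors

$$
1+\frac1{d^2-1},\qquad \frac75,\qquad 1+\frac1{(d-1)(d-3)}\le1+\frac{d^2}{(d-2)^4}.\qquad ∎
$$

### 5.2. Proof of Proposition 7 for a Lower Spike

Here $m\ge2$. We first show that a lower spike costs nothing when enough singular values equal $h$.

**Lemma 11.** Let $\lambda\in(0,h^2]^d$ satisfy $\lambda_1=\lambda_2=\lambda_k=h^2$ for some $k\ge3$. Put $b_i=D_i\lambda_i$, and suppose that $(b_i)_{i\ge2}$ has a lower spike at $2$. Then $l(S)=\Phi(\lambda)$ for some $S$.

*Proof.* If either $(b_i)_{i\ne1}$ or $(b_i)_{i\ne k}$ is flat, use Lemma 2 with $U=I$. Otherwise Lemma 10 gives a spike of $(b_i)_{i\ne k}$.

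By Lemma 9(b), this spike is not at $2$, since $b_1\le b_2<b_i$ for $i\ge3$. It is not at an index $j\ge3$ either. Indeed, for $i\ge3$ outside $\{j,k\}$, the assumed spike at $2$ gives $|b_j-b_i|<|b_2-b_i|$. So it is at $1$, and

$$
\delta:=b_2-b_1>b_i-b_2\qquad(i\ge3,\ i\ne k).
$$

Apply Lemma 10 to $(b_i)_{i\ge2}$. By Lemma 9(c), $o=2$ and $\varsigma=-1$. At least two indices have $b_i\ge\beta$, and one of them differs from $k$. Hence $\delta>\Gamma$.

Let $U$ rotate the plane $(1,2)$ through $\phi\in[0,\pi/4]$. Since $\lambda_1=\lambda_2$, we have $\operatorname{tr}A=a(\lambda)$. Also $A_{22}=\beta-\gamma(\phi)$ and $|A_{12}|=g(\phi)$, where

$$
\gamma(\phi)=\Gamma+\delta\sin^2\phi,\qquad g(\phi)=\delta\sin\phi\cos\phi.
$$

We have $\gamma\ge\Gamma>\frac32R$, and at $\phi=\pi/4$ the ratio $g/\gamma=\delta/(2\Gamma+\delta)$ exceeds $1/3$. Lemmas 10(b) and 2 finish the proof. ∎

If $\lambda_3^*=h^2$, Lemma 11 gives the value $L$. Suppose therefore that $\lambda_3^*<h^2$. Then $\sigma^2/\lambda_i^*=\nu\mu_i>0$ for all $i\ge3$. We remove the spike by spreading these entries apart. Put

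$$
Z=\sum_{i=3}^d\mu_i,\qquad \omega_0=\frac1Z\sum_{i=m+3}^d\mu_i\ge\frac{m-1}{2m-1}.
$$

For $\omega\in[\omega_0,1)$, define

$$
\lambda_i(\omega)=\begin{cases}\lambda_i^*&i=1,2,\\ \lambda_i^*(1-\omega)/(1-\omega_0)&3\le i\le m+2,\\ \lambda_i^*\omega/\omega_0&m+3\le i\le d,\end{cases}
$$

and let $\mu_i(\omega)=D_i\lambda_i(\omega)$. Along this path $a(\lambda)$ is constant, so

$$
\Phi(\lambda(\omega))-L
=\nu Z\Big(\frac{\omega_0^2}{\omega}+\frac{(1-\omega_0)^2}{1-\omega}-1\Big)
\le L\,\frac{(\omega-\omega_0)^2}{\omega(1-\omega)}. \tag{5.4}
$$

Here we used $\nu Z=\sum_{i\ge3}\sigma^2/\lambda_i^*\le L$. The last fraction is increasing for $\omega\ge\omega_0$.

*How long the spike persists.* Set $\vartheta=0$ if $D_2\ge0$, and $\vartheta=\frac12$ otherwise. Then $-\mu_2\le\vartheta Z$. In the second case this follows from $\mu_1\le\mu_2$ and $a(\lambda^*)\ge0$.

The median of $\mu_3(\omega),\dots,\mu_d(\omega)$ is $\beta_\omega=\mu_{m+2}(\omega)\ge(1-\omega)Z/m$, and

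$$
\sum_{i\ge3}|\mu_i(\omega)-\beta_\omega|=(2\omega-1)Z+\beta_\omega.
$$

By Lemma 9(a), a lower spike at $2$ therefore forces $\vartheta>m(2\omega-1)+\frac{m-1}m(1-\omega)$. Equivalently,

$$
\omega<\omega^*:=\frac{m^2-m+1+m\vartheta}{n},\qquad n=2m^2-m+1. \tag{5.5}
$$

*Where to stop.* Let $\hat\omega$ be the first value at which either $\mu(\omega)$ has no lower spike at $2$, or $\lambda_k(\omega)=h^2$ for some $k\ge3$. Then $\omega_0<\hat\omega\le\omega^*<1$, and $\lambda(\hat\omega)\in(0,h^2]^d$. We claim that $l(S)=\Phi(\lambda(\hat\omega))$ for some $S$.

If the lower spike has disappeared, then $\mu(\hat\omega)$ has no spike at all by Lemma 9(c). It is therefore flat, and Lemma 2 proves the claim.

Otherwise $\lambda_k(\hat\omega)=h^2$ for some $k\ge m+3$. Put $\kappa=\hat\omega/\omega_0$. Lemma 9(b) gives $\kappa\mu_k-\beta_{\hat\omega}<\beta_{\hat\omega}-\mu_2$. Since $\beta_{\hat\omega}\le\mu_k$, we obtain $\mu_2<(2-\kappa)\mu_k$. If $\lambda_2^*<h^2$, then $\lambda_2^*\mu_2=\sigma^2/\nu=\lambda_k^*\mu_k$, and so

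$$
h^2=\kappa\lambda_k^*=\kappa\lambda_2^*\frac{\mu_2}{\mu_k}<\kappa(2-\kappa)\lambda_2^*\le\lambda_2^*,
$$

a contradiction. Hence $\lambda_1^*=\lambda_2^*=h^2$, and Lemma 11 proves the claim.

*The cost.* By (5.4),

$$
\frac{l(S)}L-1\le\frac{\big(\omega^*-\frac{m-1}{2m-1}\big)^2}{\omega^*(1-\omega^*)}.
$$

For $\vartheta=0$, the right side is

$$
\frac1{(2m-1)^2(m^2-m+1)}\le\frac1{3(d-2)^2}\le\frac1{d^2-1}.
$$

For $\vartheta=\frac12$, using $n^2-1\ge(n-1)^2=m^2(2m-1)^2$, it is

$$
\frac{m^2(2m+1)^2}{(2m-1)^2(n^2-1)}\le\frac{d^2}{(d-2)^4}.
$$

This completes the proof of Proposition 7. ∎

The same argument gives a test for exactness that involves the Hessian alone.

**Corollary 12.** Let $d=2m+1\ge5$, and suppose that $(D_2,\dots,D_d)$ has no upper spike. Suppose also that either $D_3\le0$, or

$$
\sum_{i=m+3}^d\sqrt{D_i}\ge\Big(\frac12+\frac1{d^2-3d+4}\Big)\sum_{i=3}^d\sqrt{D_i}.
$$

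Then $l^*=L$ for all $\sigma$ and $h$.

*Proof.* Suppose that $\mu$ has an upper spike. It is at $d$, and we may take $\beta=\mu_{m+1}$. Put $s=(\mu_d-\mu_{m+1})/(D_d-D_{m+1})>0$. Concavity of $\varphi$ gives $|\mu_i-\mu_{m+1}|\ge s|D_i-D_{m+1}|$ for $2\le i<d$. Hence $(D_2,\dots,D_d)$ has an upper spike, contrary to the hypothesis.

If $\mu$ has a lower spike and $\lambda_3^*<h^2$, then $\mu_i=\sigma\sqrt{D_i/\nu}$ for $i\ge3$. The hypothesis gives $\omega_0\ge\frac12+\frac1{2n}\ge\omega^*$, contradicting (5.5). The remaining cases are covered by Theorem 4(i) and Lemma 11. ∎

### 5.3. Proof of Proposition 8

Take $h=1$ and $D=\operatorname{diag}(-1,\dots,-1,K)$ with $K>d-1$. Evaluating $\Phi$ at $(1,\dots,1,(d-1)/K)$ gives $L\le\sigma^2C_K$, where $C_K=2d-1+K/(d-1)$.

By Proposition 7, $\rho_d$ is finite. Minimizers $S_\sigma$ satisfy $l(S_\sigma)\le\rho_d\sigma^2C_K$. As $\sigma\to0$, their inverses therefore stay bounded and $q(S_\sigma)\to0$. A subsequence converges to an invertible $S$ with

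$$
\|S\|_2\le1,\qquad q(S)=0,\qquad \|S^{-1}\|_F^2+\|S^{-T}\mathbf 1\|_2^2\le\rho_dC_K.
$$

Let $Y$ consist of the first $d-1$ rows of $S$, let $x^T$ be the last row, and let $z$ be a unit vector with $Yz=0$. The last column of $S^{-1}$ is $z/(x^Tz)$, so

$$
\rho_dC_K\ge\frac{1+(\mathbf 1^Tz)^2}{(x^Tz)^2}. \tag{5.6}
$$

Since $Y^TY\preceq I-zz^T$, the equation $q(S)=0$ gives $Kx_j^2\le1-z_j^2$. The sequences $|z_j|$ and $(1-z_j^2)^{1/2}$ are oppositely ordered. Chebyshev's sum inequality and Cauchy–Schwarz therefore yield

$$
K(x^Tz)^2\le\Big(\sum_j|z_j|\sqrt{1-z_j^2}\Big)^2\le\frac{d-1}d\Big(\sum_j|z_j|\Big)^2. \tag{5.7}
$$

Choose $\epsilon\in\{\pm1\}^d$ with $\epsilon^Tz=\sum_j|z_j|$. Because $d$ is odd, $|\mathbf 1^T\epsilon|\ge1$. Apply Cauchy–Schwarz with the matrix $I+\mathbf 1\mathbf 1^T$, whose inverse is $I-\mathbf 1\mathbf 1^T/(d+1)$. This gives

$$
(\epsilon^Tz)^2\le\big(1+(\mathbf 1^Tz)^2\big)\Big(d-\frac1{d+1}\Big). \tag{5.8}
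$$

Combining (5.6)–(5.8), we obtain

$$
\rho_dC_K\ge\frac K{d-1}\cdot\frac{d(d+1)}{d^2+d-1}.
$$

Letting $K\to\infty$ proves the proposition. ∎

## 6. Conclusion

The optimal sample set can be constructed in every even dimension, and in odd dimension whenever the weighted spectrum has no spike. In the worst case, parity raises the minimum above the convex bound by the fraction $d^{-2}+O(d^{-3})$.

We have not determined the exact minimum for every spiked instance. There our result is an approximation guarantee, which is weakest for $d=3$, where spikes are generic. As in the main theorem of [1], all statements concern the second-order objective with $H$ and $\sigma$ given.

## Appendix A. Proofs

We use two classical results.

- **Horn's theorem [9].** Let $x,\zeta\in\mathbb R^k$ have equal sums. Suppose that, for every $t$, the sum of the $t$ largest entries of $x$ is at most that of $\zeta$. Then $x=\sum_i\zeta_iu_i^2$ for some orthonormal basis $(u_i)$ of $\mathbb R^k$.
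- **The trace inequality [11].** If real symmetric matrices $B,C$ have nonincreasing eigenvalues $b_i,c_i$, then $\operatorname{tr}(BC)\le\sum_ib_ic_i$. Equality holds if and only if one orthogonal matrix diagonalizes both with their eigenvalues in this order.

### A.1. Proof of Proposition 1

(a) At $\lambda^*$ we have $\partial_i\Phi=\nu D_i-\sigma_i^2/(\lambda_i^*)^2$, where $\sigma_i=\sigma$ for $i\ge2$ and

$$
\sigma_1^2=(d+1)\sigma^2+\frac{a(\lambda^*)^2}{4d}>\sigma^2.
$$

This derivative is nonpositive, and it vanishes if $\lambda_i^*<h^2$. Thus $\lambda_i^*=h^2$ when $\nu D_i\le0$, and $\lambda_i^*=\min\{h^2,\sigma_i/\sqrt{\nu D_i}\}$ otherwise.

If $\nu<0$, then $\lambda_i^*=h^2$ whenever $D_i\ge0$. This gives $a(\lambda^*)\ge h^2\operatorname{tr}D\ge0$, a contradiction. The remaining claims follow from the formulas, with $\varphi(t)=h^2t$ when $\nu t\le0$ and $\varphi(t)=\min\{h^2t,\sigma\sqrt{t/\nu}\}$ otherwise. The formulas also show that $\lambda_2^*<h^2$ implies $\lambda_1^*>\lambda_2^*$.

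(b) Let $l(S)<\infty$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G=SS^T$. Write $q=q(S)$, so that $\mathbf 1^Tq=\operatorname{tr}(DG)$. Then

$$
\|S^{-T}q\|_2^2\ge\frac{\|q\|_2^2}{\lambda_1}\ge\frac{(\operatorname{tr}DG)^2}{d\lambda_1},\qquad
\|S^{-T}\mathbf 1\|_2^2\ge\frac d{\lambda_1},\qquad
\operatorname{tr}(DG)\ge a(\lambda). \tag{A.1}
$$

The last inequality is the trace inequality for $-D$ and $G$. If $a(\lambda)\ge0$, it follows that $l(S)\ge\Phi(\lambda)\ge L$.

If $a(\lambda)<0$, the segment from $\lambda$ to $h^2\mathbf 1$ contains a point $\lambda'\ne\lambda$ with $a(\lambda')=0$. Since $\lambda'\ge\lambda$ entrywise,

$$
l(S)\ge\frac{d\sigma^2}{\lambda_1}+\sum_i\frac{\sigma^2}{\lambda_i}>\Phi(\lambda')\ge L.
$$

(c) If $l(S)=L$, the argument for (b) shows that $\lambda=\lambda^*$ and that equality holds throughout (A.1). By the equality case of the trace inequality, there is a singular value decomposition $S=U\Sigma V^T$ with $\Sigma^2=\operatorname{diag}(\lambda^*)$ and $U^TDU=D$. Hence $q=\sum_{i\ge1}\mu_iv_i^2$, and this vector is constant by equality in Cauchy–Schwarz. Since $\lambda_1^*>\lambda_2^*$, the equality $\|S^{-T}\mathbf 1\|_2^2=d/\lambda_1^*$ forces $v_1=\pm e$. ∎

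### A.2. Proof of Proposition 5

Let $d=2k$. The case $k=1$ is immediate, so let $k\ge2$. Split the list into $\zeta_1\ge\dots\ge\zeta_k$ and $\alpha_1\ge\dots\ge\alpha_{k-1}$, placing a largest and a smallest entry in the first group. Put $\Delta=\zeta_1-\zeta_k$.

Let $f_1,\dots,f_{k-1}$ be the real Fourier basis of $\mathbf 1^\perp\subset\mathbb R^k$. Thus, for $1\le s<k/2$,

$$
f_{2s-1}(j)=\sqrt{2/k}\,\cos(2\pi sj/k),\qquad f_{2s}(j)=\sqrt{2/k}\,\sin(2\pi sj/k),
$$

and $f_{k-1}(j)=(-1)^j/\sqrt k$ if $k$ is even. Then $\sum_i\alpha_if_i^2$ is the sum of a constant vector and the vector $w$ given by

$$
w_j=\frac1k\sum_{1\le s<k/2}(\alpha_{2s-1}-\alpha_{2s})\cos(4\pi sj/k).
$$

We have $\sum_jw_j=0$ and $|w_j|\le\Delta/k$. Consequently, any $t$ entries of $-w$ sum to at most $\min\{t,k-t\}\Delta/k$.

Let $\bar\zeta$ be the mean of the $\zeta_i$. Then

$$
\sum_{i\le t}(\zeta_i-\bar\zeta)=\frac1k\sum_{i\le t<j}(\zeta_i-\zeta_j)\ge\min\{t,k-t\}\frac\Delta k,
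$$

because each gap $\zeta_s-\zeta_{s+1}$ is counted at least $\min\{t,k-t\}$ times in the double sum. Horn's theorem now gives an orthonormal basis $(u_i)$ of $\mathbb R^k$ with $\sum_i\zeta_iu_i^2=\bar\zeta\mathbf 1-w$.

The vectors $(f_i,f_i)/\sqrt2$ and $(u_i,-u_i)/\sqrt2$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{2k}$. Give them the weights $\alpha_i$ and $\zeta_i$, respectively. In the weighted sum of their squares, $w$ cancels and a constant vector remains. ∎

### A.3. Proof of Lemma 10

We first apply Proposition 5 on two blocks at once. For a set $P$ of coordinates, let $E_P$ be the space of zero-sum vectors supported on $P$.

**Lemma 13.** Let $P,N$ be disjoint sets of even sizes $p,r\ge2$. Let $c_1,\dots,c_{p+r-2}$ have sum $T$. Suppose that $t$ lies between the sum of the $p-1$ smallest and the sum of the $p-1$ largest $c_i$. Then $E_P\oplus E_N$ has an orthonormal basis $(w_i)$ such that $\sum_ic_iw_i^2$ equals $t/p$ on $P$ and $(T-t)/r$ on $N$.

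*Proof.* Start with a symmetric operator $B$ on $E_P\oplus E_N$ that has the $p-1$ smallest $c_i$ as eigenvalues on $E_P$ and the others on $E_N$. Successive plane rotations, each exchanging one eigenvector from either block, lead continuously to an operator with the $p-1$ largest on $E_P$. Stop when the compression of $B$ to $E_P$ has trace $t$.

Extend $B$ by zero. Its diagonal on $P$ depends only on its compression to $E_P$, and likewise for $N$. By Proposition 5, conjugating by suitable orthogonal maps of $E_P$ and $E_N$ makes the diagonal constant on each block. The traces determine the two constants. Take the $w_i$ to be the eigenvectors of the resulting operator. ∎

**Normalization.** Every orthonormal basis of $\mathbf 1^\perp$ satisfies $\sum_iv_i^2=(1-1/d)\mathbf 1$. Flatness and the conclusion of Lemma 10(b) are therefore preserved when the list is shifted or negated.

Suppose first that $m\ge2$. Let $p$ be the even member of $\{m,m+1\}$, and put $r=2m-p$. Then $r\ge2$ is even, $p-r\in\{0,2\}$, and $p/(2m)\le2/3$.

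Negate the list if necessary so that its mean is at least its $m$-th smallest entry. Let $\beta$ be the $r$-th smallest entry, and shift so that $\beta=0$. The list now consists of:

- a largest entry $b_o=\Gamma$ and the entry $b_{o'}=0$;
- $p-1$ nonnegative entries, with sum $R_+$;
- $r-1$ nonpositive entries, with sum $-R_-$.

Thus $R=R_++R_-$, and at least $r\ge2$ entries are nonpositive, as (a) requires. Put $T=R_+-R_-$ and $c=(\Gamma+T)/d$. The mean is nonnegative and $R_+\le(p-1)\Gamma$, so

$$
0\le c\le p\Gamma/d\le\tfrac23\Gamma,\qquad 2mc-T=\Gamma-c.
$$

If $\Gamma=0$, the whole list vanishes and is flat. Assume $\Gamma>0$.

**A one-parameter construction.** Split the coordinates into a single index $j_0$ and blocks $P,N$ of sizes $p,r$. Let $F$ be the two-dimensional space of zero-sum vectors that are constant on $P$ and on $N$. Then $\mathbf 1^\perp=F\oplus E_P\oplus E_N$, an orthogonal sum. We place $v_o$ and $v_{o'}$ in $F$ and use Lemma 13 for the other $2m-2$ entries.

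Put $t_0=pT/(2m)$. Lemma 13 allows every $t\in[t_0,R_+]$. Indeed, the $p-1$ largest of those entries sum to $R_+$, while the $p-1$ smallest sum to at most

$$
-R_-+\frac{p-r}{p-1}R_+\le\frac p{2m}(R_+-R_-).
$$

For even $m$ this is clear. For odd $m\ge3$ it follows from $2/m\le(m+1)/(2m)$.

For $t_0\le t\le\min\{R_+,pc\}$, define

$$
X(t)=\sqrt{c-t/p},\qquad Y(t)=\sqrt{c-(T-t)/r},\qquad W(t)=pX(t)-rY(t).
$$

The interval is nonempty and the roots are real, because $X(t_0)^2=Y(t_0)^2=(\Gamma-c)/(2m)>0$.

Let $x$ equal $\pm\sqrt c$ at $j_0$, $X(t)$ on $P$, and $-Y(t)$ on $N$. With the basis from Lemma 13,

$$
x^2+\sum_{i\ne o,o'}b_iv_i^2=c\mathbf 1,\qquad \|x\|_2^2=dc-T=\Gamma. \tag{A.2}
$$

If $|W(t)|=\sqrt c$ for some $t$, the sign at $j_0$ can be chosen so that $x\in F$. Take $v_o=x/\sqrt\Gamma$ and complete it by $v_{o'}$ to an orthonormal basis of $F$. Then (A.2) shows that $b$ is flat. From now on, suppose that $W$ takes neither of the values $\pm\sqrt c$.

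**Proof of (a).** We have $W(t_0)\ge0$. If $R_+\ge pc$, then

$$
W(pc)=-\sqrt{r(\Gamma-c)}\le-\sqrt c,
$$

contrary to the intermediate value theorem. Hence $R_+<pc$, and $c>0$.

Next, $W(t_0)>(p-r-1)\sqrt c$. This is clear if $p=r$. If $p=r+2$, then $T/(2m)<2c/3$ gives $W(t_0)>2\sqrt{c/3}>\sqrt c$. Since $p-r-1=\pm1$, continuity yields

$$
W(R_+)>(p-r-1)\sqrt c. \tag{A.3}
$$

Define the nonnegative numbers

$$
\alpha=p\Big(1-\sqrt{1-\tfrac{R_+}{pc}}\Big),\qquad
\alpha'=r\Big(\sqrt{1+\tfrac{R_-}{rc}}-1\Big).
$$

Then (A.3) says that $\alpha+\alpha'<1$. Also $R_+/c=2\alpha-\alpha^2/p$ and $R_-/c=2\alpha'+\alpha'^2/r$. Using $p\le m+1$ and $r\ge m-1$, we find

$$
\begin{aligned}
\Gamma-mR&=dc-(m+1)R_+-(m-1)R_-\\
&\ge c\big[2m(1-\alpha-\alpha')+(1-\alpha)^2+\alpha'(2-\alpha')\big]>0.
\end{aligned}
$$

**Proof of (b).** Put

$$
\Gamma_\theta=\gamma(\theta)+\frac{g(\theta)^2}{\gamma(\theta)},\qquad c_\theta=\frac{\Gamma_\theta+T}d.
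$$

Since $\Gamma_\theta>\frac32R$, we have $dc_\theta>\frac52R_+$. As $\frac52p\ge d$, this gives $pc_\theta>R_+$.

Define $x_\theta$ to equal $(1-p+r)\sqrt{c_\theta}$ at $j_0$, $X_\theta$ on $P$, and $-Y_\theta$ on $N$, where

$$
X_\theta=\sqrt{c_\theta-R_+/p},\qquad Y_\theta=\sqrt{c_\theta+R_-/r}.
$$

Then (A.2) holds for $t=R_+$, with $x_\theta,c_\theta,\Gamma_\theta$ in place of $x,c,\Gamma$. The smallest absolute entry of $x_\theta$ is $X_\theta$, so

$$
\mathbf 1^Tx_\theta=\sqrt{c_\theta}-p(\sqrt{c_\theta}-X_\theta)-r(Y_\theta-\sqrt{c_\theta})\le X_\theta\le\sqrt{\Gamma_\theta/d}.
$$

Hence $e^Tx_\theta\le\sqrt{\Gamma_\theta}/d$. Consider the continuous function

$$
\psi(\theta)=e^Tx_\theta-\frac{g(\theta)}{\sqrt{\gamma(\theta)}}.
$$

By (A.3), $\psi(0)>0$. The endpoint hypothesis is equivalent to $g^2/\gamma\ge\Gamma_\theta/d^2$ at $\theta_1$, so $\psi(\theta_1)\le0$. At a zero of $\psi$ we have

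$$
x_\theta=\sqrt\gamma\,v_o+(g/\sqrt\gamma)\,e
$$

for a unit vector $v_o\in F$. Thus $x_\theta^2$ differs from $\gamma v_o^2+2g\,e\circ v_o$ by a constant vector. Completing the basis of $F$ and using (A.2) proves (b).

**The case $d=3$.** Two equal entries form a flat list. Otherwise let $b_o$ be the larger entry and $\beta$ the smaller, and shift so that $\beta=0$. Part (a) is immediate. For (b), take $x_\theta=\sqrt{\Gamma_\theta/3}\,(1,1,-1)^T$. Its square is constant and $e^Tx_\theta=\sqrt{\Gamma_\theta}/3>0$, so the argument with $\psi$ applies with $F=\mathbf 1^\perp$. ∎

### A.4. Proof of Proposition 6

The first statement follows from Lemma 10(a).

For the second, let $b$ be flat, and fix $o$ and $\beta\ne b_o$. After a shift and possibly a change of sign, $\beta=0$ and $b_o=\Gamma>0$. Let $R_+$ and $R_-$ be the sums of the positive and negative parts of the other entries. With $x=\sqrt\Gamma\,v_o$, flatness gives

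$$
x_j^2=c-u_j+w_j,\qquad c=\frac{\Gamma+R_+-R_-}{d},
$$

where $u,w$ are nonnegative vectors with sums $R_+,R_-$.

Suppose that $c>0$. Considering $x_j^2\le c$ and $x_j^2>c$ separately gives

$$
\big||x_j|-\sqrt c\big|\le\frac{u_j+w_j/2}{\sqrt c}.
$$

Write $x_j=\epsilon_j|x_j|$ with $\epsilon_j=\pm1$. Since $\sum_jx_j=0$ and $d$ is odd,

$$
\sqrt c\le\Big|\sum_j\epsilon_j\big(\sqrt c-|x_j|\big)\Big|\le\frac{R_++R_-/2}{\sqrt c}.
$$

Hence $c\le R_++R_-/2$, which also holds trivially if $c\le0$. Equivalently,

$$
\Gamma\le2mR_++\big(m+\tfrac32\big)R_-. \tag{A.4}
$$

For $m\ge2$ the right side is at most $2m(R_++R_-)$, as required. For $m=1$, if the two entries were different, taking $\beta$ to be the other entry would contradict (A.4). They are therefore equal, and (4.1) fails for every $\beta$. ∎

**Remark.** Both constants in Proposition 6 are asymptotically best possible. Let $m\ge2$. By (A.4), the list $(\Gamma,0,\dots,0,-1)$ is not flat when $\Gamma>m+\frac32$. On the other hand, $(2m-1,1,0,\dots,0)$ is flat. To see this, take the first two basis vectors proportional to $(0,1,-1,\dots,1,-1)$ and $(2m,-1,\dots,-1)$.
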